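# A Short Convergence Proof for the WYL Method with a Nonmonotone Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Wei, Yang and Qin proved that the WYL conjugate gradient method, with their nonmonotone line search of bounded memory, drives the gradient to zero. The objective is assumed continuously differentiable and bounded below, with a Lipschitz gradient near the initial level set. A shorter proof is given under the same assumptions. One scaled inequality controls the line search, and one induction bounds the sum of all the squared gradient norms. No blocks of iterations or subsequences are needed.

**Key words** conjugate gradient method, nonmonotone line search, global convergence

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. For the problem $\min\{f(x)\mid x\in R^n\}$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1}$$

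where $g_k=g(x_k)$. We also write $f_k=f(x_k)$. The WYL method [1] takes

$$\beta_{k+1}=\frac{g_{k+1}^T\left(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\right)}{\|g_k\|^2}. \tag{2}$$

The nonmonotone rule of Grippo, Lampariello and Lucidi [2] compares $f_{k+1}$ with the largest of several recent function values. For the PRP method, Grippo and Lucidi [3] introduced a line search that also tests the next direction for descent, and Shi and Shen [4] studied a nonmonotone search with estimates of the Lipschitz constant. Wei, Yang and Qin [5] gave a search of this kind for the WYL method. Their main result, Theorem 2.2 of [5], is that $\|g_k\|\to0$.

The difficulty is that the nonmonotone decrease inequalities do not telescope. The proof in [5] follows the pattern of Dai [6]. It cuts the iterations into blocks, compares the maxima of successive blocks, selects one small gradient in each block, and then passes to the whole sequence by a growth estimate. Azmi and Bernreuther [7] also combine a subsequence with a growth estimate. The argument of [2], recently extended by Liu, Mordukhovich and Shen [8], works backwards from the maximizing indices and assumes a bounded level set. For the same rule, the simplified analysis of Grapiglia and Sachs [9] assumes a bounded level set and gives only $\liminf\|g_k\|=0$.

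Two other works are closer in spirit to this note. Cartis, Sampaio and Toint [10] trace an iterate back through its reference iterates to bound the time until the first small gradient. For direct search, Ding, Tran and Vicente [11] build a decreasing merit function from a maximum of stored function values, each with its own correction.

Here we keep the usual invariant of a monotone method and shift its summation range by the memory length $m$:

$$f_k+\varepsilon\sum_{i=m}^{k+m-1}\|g_i\|^2\leqslant f_0 .$$

The decrease at step $k$ is large enough to pay for all of $\|g_k\|^2,\dots,\|g_{k+m}\|^2$. The invariant is therefore preserved whichever recent iterate serves as the reference. No result from the papers above is assumed.

## 1 The nonmonotone line search

The assumptions are those of [5].

**(H1)** On the level set $\Omega=\{x: f(x)\leqslant f_0\}$, the infimum $f^*$ of $f$ is finite.

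**(H2)** There is a constant $L$ such that $\|g(x)-g(y)\|\leqslant L\|x-y\|$ for all $x,y$ in a neighborhood of $\Omega$.

Put $u_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Starting from any $L_0>0$, the method estimates $L$ by

$$L_{k+1}=\max\left(L_k,\frac{\|y_k\|}{\|u_k\|}\right)\quad\text{or}\quad L_{k+1}=\max\left(L_k,\frac{u_k^Ty_k}{\|u_k\|^2}\right). \tag{3}$$

Fix $\delta\in(0,\frac12)$, $\rho\in(0,1)$, $c\in(\frac12,1)$ and an integer $m\geqslant0$. The memory lengths $m(k)$ may be any integers with $0\leqslant m(k)\leqslant\min(k,m)$. Section 3 treats two misprints in the corresponding definitions of [5].

**Line search.** For a trial step $\alpha$, write $x^+=x_k+\alpha d_k$ and $g^+=g(x^+)$. Let $d^+$ be the direction given by (1) and (2) with $g^+$ in place of $g_{k+1}$. Put $s_k=\frac{1-c}{2L_k}\frac{\|g_k\|^2}{\|d_k\|^2}$. The step $\alpha_k$ is the first of $s_k,\rho s_k,\rho^2s_k,\dots$ that satisfies both

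$$f(x^+)\leqslant\max_{k-m(k)\leqslant j\leqslant k}f_j+\delta\alpha g_k^Td_k, \tag{4}$$

$$(g^+)^Td^+\leqslant-c\|g^+\|^2. \tag{5}$$

**Algorithm 1** ([5])

Step 0. Take $x_0\in R^n$, $L_0>0$, $d_0=-g_0$ and $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Find $\alpha_k$ by the line search, and compute $x_{k+1}$, $d_{k+1}$, $L_{k+1}$ from (1)–(3).

Step 3. Increase $k$ by one and return to Step 1.

The algorithm does not use $L$, so we may enlarge $L$ and assume $L\geqslant L_0$. Define

$$B=1+\frac{(1-c)L}{L_0},\qquad \eta=\frac{\delta c\rho(1-c)}{2LB^2}.$$

**Lemma 1.1** Under (H1) and (H2), at each iteration of Algorithm 1 with $g_k\ne0$ the line search terminates, $x_{k+1}\in\Omega$, and

$$f_{k+1}\leqslant\max_{k-m(k)\leqslant j\leqslant k}f_j-\eta\|g_k\|^2,\qquad \|g_{k+1}\|\leqslant B\|g_k\|. \tag{6}$$

**Proof** We carry the induction hypothesis

$$x_0,\dots,x_k\in\Omega,\qquad g_k^Td_k\leqslant-c\|g_k\|^2,\qquad\|d_k\|\leqslant B\|g_k\|, \tag{7}$$

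which is true for $k=0$. By (H2), the quotients in (3) computed so far are at most $L$, so $L_0\leqslant L_k\leqslant L$.

Measure a step $\alpha\geqslant0$ by $t=2L\alpha\|d_k\|^2/\|g_k\|^2$. Whenever $x^+\in\Omega$, (H2) says that

$$\|g^+-g_k\|\,\|d_k\|\leqslant\tfrac t2\|g_k\|^2. \tag{8}$$

The vector $\frac{\|g^+\|}{\|g_k\|}g_k$ lies at distance $\big|\|g^+\|-\|g_k\|\big|\leqslant\|g^+-g_k\|$ from $g_k$. Hence the coefficient of $d_k$ in $d^+$ has modulus at most $2\|g^+\|\|g^+-g_k\|/\|g_k\|^2$. Also $\frac12\|g_k\|^2\leqslant-g_k^Td_k\leqslant\|g_k\|\|d_k\|$, since $c>\frac12$. Thus (8) gives, for $x^+\in\Omega$,

$$\|d^++g^+\|\leqslant t\|g^+\|,\qquad (g^+)^Td_k\leqslant(1-t)g_k^Td_k,\qquad\|g^+-g_k\|\leqslant t\|g_k\|. \tag{9}$$

We claim that every step with $t\leqslant1-c$ passes both tests. Let $\varphi(\alpha)=f(x_k+\alpha d_k)$. In this range of steps, the second inequality of (9) gives $\varphi'(\alpha)\leqslant c\varphi'(0)<0$ wherever $\varphi(\alpha)\leqslant\varphi(0)$. No step $b$ in the range can have $\varphi(b)>\varphi(0)$, since a minimizer of $\varphi$ on $[0,b]$ would then have $\varphi\leqslant\varphi(0)$ and $\varphi'\geqslant0$. So $x^+\in\Omega$ and $\varphi'\leqslant c\varphi'(0)\leqslant\delta\varphi'(0)$ throughout the range. Integration gives (4), and the first inequality of (9) gives (5).

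The first trial step has $t=(1-c)L/L_k\in[1-c,B-1]$, and each rejection multiplies $t$ by $\rho$. The search therefore stops with

$$\rho(1-c)\leqslant t\leqslant B-1 .$$

The lower bound and (7) give $\alpha_k\geqslant\rho(1-c)/(2LB^2)$. Then (4) and (7) give the first inequality of (6), and so $x_{k+1}\in\Omega$. The upper bound and (9) give $\|g_{k+1}\|\leqslant B\|g_k\|$ and $\|d_{k+1}\|\leqslant B\|g_{k+1}\|$. Together with (5), this proves (7) for $k+1$. ∎

## 2 Global convergence

**Theorem 2.1** Under (H1) and (H2), Algorithm 1 either stops at a stationary point or generates an infinite sequence with

$$\sum_{i=m}^\infty\|g_i\|^2\leqslant\frac{f_0-f^*}{\varepsilon},\qquad\text{where }\ \varepsilon=\frac{\eta}{1+B^2+\cdots+B^{2m}}. \tag{10}$$

In the second case, $\lim_{k\to\infty}\|g_k\|=0$.

**Proof** Suppose that the algorithm does not stop. Put $S_k=\sum_{i=m}^{k+m-1}\|g_i\|^2$, with $S_0=0$. We prove by induction that

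$$f_k+\varepsilon S_k\leqslant f_0. \tag{11}$$

This is clear for $k=0$. Assume it for $0,\dots,k$, and let $j$ attain the maximum in (6). Since $j+m\geqslant k$, the two inequalities of (6) give

$$\varepsilon(S_{k+1}-S_j)\leqslant\varepsilon\sum_{i=k}^{k+m}\|g_i\|^2\leqslant\eta\|g_k\|^2\leqslant f_j-f_{k+1}.$$

Hence $f_{k+1}+\varepsilon S_{k+1}\leqslant f_j+\varepsilon S_j\leqslant f_0$, which proves (11). As $f_k\geqslant f^*$ for every $k$, (10) follows. ∎

**Remark** The level set need not be bounded or convex, and (H2) was applied only to pairs of points in $\Omega$. The monotone case $m=0$ is included.

## 3 Two misprints and an example

This section is not needed for the proof above. It confirms that Theorem 2.1 covers the result of [5] in full.

**The second estimate of $L$.** Formula (7) of [5] has the denominator $\|u_k\|$, in our notation, while the proof of Lemma 1.1 there uses $\|u_k\|^2$. We followed that proof, but the unsquared formula is also covered. At each completed step,

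$$\alpha_k\|d_k\|^2\leqslant\frac{1-c}{2L_0}\|g_k\|^2,\qquad\delta c\,\alpha_k\|g_k\|^2\leqslant f_0-f^*,$$

by $\alpha_k\leqslant s_k$, (4) and (7). Multiplying these gives $\|u_k\|\leqslant D$, where $D^2=(1-c)(f_0-f^*)/(2\delta cL_0)$. So $u_k^Ty_k/\|u_k\|\leqslant LD$, and both proofs apply with $L$ replaced by $\max(L,LD)$.

**The memory.** Section 1 of [5] has the condition $m(k+1)\leqslant\max(m(k)+1,m)$. The introduction of [5] has the usual minimum, and its Lemma 2.2 relies on bounded memory. The minimum must be intended, because the maximum allows $m(k)=k$, and then the conclusion can fail.

To see this, take $n=1$ and a smooth function $\psi$ supported in $[-\frac12,\frac12]$ with $\psi(0)=1$ and $\psi'(0)=0$. Let

$$f(x)=\psi(x)-\frac{\sin2\pi x}{2\pi},\qquad x_0=0,\qquad L_0=\frac{1-c}2,\qquad m(k)=k.$$

Both (H1) and (H2) hold. We have $f'=-1$ at every integer, $f(0)=1$, and $f=0$ at the positive integers. By induction, $x_k=k$, $L_k=L_0$ and $d_k=s_k=1$. Indeed, for the first trial step, (4) reads $0\leqslant1-\delta$ and (5) reads $-1\leqslant-c$. Thus $|g_k|=1$ for all $k$.

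## 4 Conclusion

The convergence theorem of [5] has been proved under its original assumptions by one lemma and a short induction, in place of four lemmas and two theorems. The bound on the WYL coefficient and the two estimates (6), with other constants, already occur in [5]. The simplification lies in how these estimates are obtained and used.

First, the single threshold $t\leqslant1-c$ serves for both acceptance tests. It gives termination of the search and an explicit lower bound on the step together. This removes the separate existence argument and the two-case contradiction along a subsequence of vanishing steps.

Second, the shifted invariant (11) treats all the gradients at once. It removes the comparison of block maxima, the selection of a subsequence and the passage back to the whole sequence. It does not even require the reference values in (4) to be nonincreasing.

## References

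[1] Wei Z X, Yao S W, Liu L Y. The convergence properties of some new conjugate gradient methods [J]. Appl Math Comput, 2006, 183: 1341-1350.

[2] Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method [J]. SIAM J Numer Anal, 1986, 23: 707-716.

[3] Grippo L, Lucidi S. A globally convergent version of the Polak-Ribière conjugate gradient method [J]. Math Prog, 1997, 78: 375-391.

[4] Shi Z J, Shen J. Convergence of PRP method with new nonmonotone line search [J]. Appl Math Comput, 2006, 181: 423-431.

[5] Wei Z X, Yang Z M, Qin W D. A new nonmonotone line search method [J]. Guangxi Sciences, 2009, 16(2): 101-104, 108.

[6] Dai Y H. On the nonmonotone line search [J]. J Optim Theory Appl, 2002, 112: 315-330.

[7] Azmi B, Bernreuther M. On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems. arXiv:2303.01878, 2023.

[8] Liu P, Mordukhovich B, Shen H. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320, 2026.

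[9] Grapiglia G N, Sachs E W. A generalized worst-case complexity analysis for non-monotone line searches [J]. Numer Algorithms, 2021, 87: 779-796.

[10] Cartis C, Sampaio Ph R, Toint Ph L. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization [J]. Optimization, 2015, 64: 1349-1361.

[11] Ding A, Tran T H, Vicente L N. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567, 2026.
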